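\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\No}{\mathcal{N}_0}
\newcommand{\ind}{\mathfrak{d}}
\newcommand{\lD}{\langle \ell_\D \rangle}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{On multiclass wireless birth-and-death processes\\ at the critical arrival rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study multiclass spatial birth-and-death processes which model a wireless network on a compact domain, with Poisson arrivals, exponential file sizes and bounded path loss. Popineau and Baccelli found the critical arrival rate $\lambda_c$ for symmetric traffic on a torus, with the linearized Shannon rate. We remove these three restrictions and classify the dynamics for every arrival rate, including $\lambda_c$. We assume that the path loss is still positive slightly beyond the link length, and that the network does not split into non-interfering parts.

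The first result expresses $1/\lambda_c$ as a spectral radius. The second and main result is that the behavior at $\lambda_c$ is decided by an explicit index $\ind$ which, unlike $\lambda_c$, depends on the thermal noise. The critical network is positive recurrent if $\ind<0$, null recurrent if $0\le\ind\le2$, and transient if $\ind>2$. In the first case, the stationary population has a finite moment of order $\alpha>0$ exactly when $\alpha<-\ind$. We compute $\ind$ in closed form for symmetric traffic on a torus with a common mean file size. The formula shows that all three regimes occur, and that some networks have a mean delay which stays bounded up to and including $\lambda_c$.
\end{abstract}

\section{Introduction}

In a wireless network which treats interference as noise, each active link slows down the links around it. These then stay longer and create more interference in turn. Sankararaman and Baccelli~\cite{SB} modeled this feedback by a spatial birth-and-death (SBD) process of receiver-transmitter pairs, and found the arrival rate that separates stability from instability.

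Popineau and Baccelli~\cite{PB} added service differentiation to this model. There are $K$ frequency bands, and with probability $p_C$ a user occupies the set of bands $C$ and carries a file of mean size $L_C$. They assume that (i) $p_C$ and $L_C$ depend only on $|C|$, (ii) the domain $\D$ is a torus, and (iii) Shannon's formula is linearized. Their main theorem states that the network is stable for $\lambda<\lambda_c$ and unstable for $\lambda>\lambda_c$, where
\begin{equation}\label{eq:PB}
\lambda_c=\frac{K\ell(r)}{\lD\,\mathfrak{L}},\qquad \mathfrak{L}=\sum_C p_C|C|L_C .
\end{equation}
Here $\ell$ is the path-loss function, $\lD$ is its integral and $r$ is the link length. The non-symmetric case is left open there, and the theorem does not cover $\lambda=\lambda_c$.

Thresholds are also known for several neighboring models. For finitely many queues with monotone homogeneous rates, Shneer and Stolyar~\cite{SS} give a stability condition and Popineau and Shneer~\cite{PS} give an instability condition. AlAmmouri, Andrews and Baccelli~\cite{AAB} treat a single uplink cell, where they also find metastability above the threshold. Carrier sensing is studied in~\cite{BFF}. For interference queueing networks on grids, Sankararaman, Baccelli and Foss~\cite{SBF} compute the mean queue length, which diverges at load one as in the M/M/1 queue. To our knowledge, the behavior of the SBD network at $\lambda_c$ has not been determined, even with a single class.

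The first goal of this paper is to dispense with (i), (ii) and (iii). We keep exponential file sizes and a compact domain, and we use a connectivity condition, called (A) below. In the model of~\cite{PB}, it holds when $\ell$ is positive slightly beyond $r$ and the classes do not split into groups using disjoint bands. We show that $1/\lambda_c$ is the spectral radius of an integral operator. On the torus, $\mathfrak{L}/K$ in~\eqref{eq:PB} becomes the largest eigenvalue of the $K\times K$ matrix with entries $\sum_{C\ni i,j}p_CL_C/|C|$. This part is a continuum counterpart of the criteria of~\cite{SS,PS}.

The second and main goal is to settle the critical case, under the same assumptions. We define an index $\ind$ and prove that the network at $\lambda_c$ is positive recurrent, null recurrent or transient according to whether $\ind<0$, $0\le\ind\le2$ or $\ind>2$. We also determine which stationary moments are finite. All three regimes occur in the symmetric model of~\cite{PB}. In particular, its stability region can contain its boundary point, and the mean delay need not diverge there.

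The critical analysis follows the method of Lamperti~\cite{Lam} for processes whose drift at level $n$ is of order $1/n$ (see~\cite{MPW} for an account, \cite{Ker} for a multivariate version and~\cite{Pop} for critical Jackson networks). The difficulty here is that the spatial profile of the network is measure-valued, relaxes in a time of order $n$, and has fluctuations which contribute to the drift at the same order as the noise. We use three further ideas from the literature. State space collapse is deduced from the convergence of a critical fluid model, as in Bramson~\cite{Bra}. Drifts are taken over state-dependent times, as in~\cite{MT}. Finally, our test function is a sum over pairs of users, like the total interference used for rate conservation in~\cite{SBF}. Since our interactions are not symmetric, its kernel has to be obtained from a Lyapunov equation.

\subsection*{Organization of the paper}

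Section~\ref{sec:framework} describes the model. Section~\ref{sec:prelim} collects its basic properties and defines $\ind$. The main result, Theorem~\ref{thm:main}, is stated and proved in Section~\ref{sec:main}, with three technical proofs deferred to the Appendix. Section~\ref{sec:closed} gives closed forms for $\lambda_c$ and $\ind$, and Section~\ref{sec:discussion} discusses them.

\section{Mathematical framework}\label{sec:framework}

\subsection{Network setup}\label{ssec:setup}

We first recall the multiclass network of~\cite{PB}. The domain $\D$ is a square torus. We also allow it to be the closure of a bounded connected open subset of $\R^2$. Receivers arrive in $\D$ as a Poisson process of intensity $\lambda>0$ per unit of area and time. The transmitter $y$ of a receiver $x$ lies at distance $r\ge0$ from it, in a uniform direction. Independently, the pair gets a non-empty class $C\subseteq\{1,\dots,K\}$ with probability $p_C$. We call $u=(x,y,C)$ the \emph{type} of this user. Its mean file size, its signal power, and the interference it receives from a user of type $v=(x',y',U)$ are
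\begin{equation}\label{eq:multiclass}
L(u)=L_C,\qquad \sigma(u)=|C|\,\ell(r),\qquad g(u,v)=|C\cap U|\,\ell(\|x-y'\|).
\end{equation}
The function $\ell$ is non-negative, bounded and non-increasing. We always assume that $\ell(r')>0$ for some $r'>r$. This holds if $\ell$ is positive, or if it is continuous with $\ell(r)>0$. On the torus, we write $\lD=\int_\D\ell(\|x\|)\diff x$.

The traffic is \emph{symmetric} if $p_C$ and $L_C$ depend only on $|C|$. It is \emph{connected} if the graph on $\{C:p_C>0\}$ which joins intersecting classes is connected.

\subsection{General types and wireless interactions}\label{ssec:general}

The proofs use little of this structure, so we work with a standard Borel space $S$ of types and a finite measure $\nu$ on $S$. Users arrive as a Poisson process of intensity $\lambda\,\diff t\,\nu(\diff u)$. The function $g:S^2\to[0,\infty)$ is measurable and bounded. The functions $L$ and $\sigma$ are measurable and lie between two positive constants. File sizes are independent and exponential, with mean $L(u)$.

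A \emph{configuration} $\Phi$ is a finite counting measure on $S$, which we also view as a set of users. A user $u\in\Phi$ leaves at rate
\begin{equation}\label{eq:rate}
d(u,\Phi)=\frac{1}{L(u)}\,F\left(\frac{\sigma(u)}{\No+I(u,\Phi)}\right),\qquad I(u,\Phi)=\sum_{v\in\Phi\setminus\{u\}}g(u,v).
\end{equation}
Here $\No>0$ is the thermal noise, and $F:(0,\infty)\to(0,\infty)$ is non-decreasing, with
\[
F(s)=s-F_2s^2+O(s^3)\quad\text{as } s\to0
\]
for some real $F_2$. The linearized rate of~\cite{PB} is $F(s)=s$, with $F_2=0$. The Shannon rate is $F(s)=\ln(1+s)$, with $F_2=1/2$. We write $\Phi_t$ for the configuration at time $t$, $N_t$ for its number of users, and $\Gen$ for the generator.

Throughout Sections~\ref{sec:prelim} and~\ref{sec:main} and the Appendix, we make the following assumption.

\begin{itemize}
\item[(A)] There is a measurable partition of $S$ into cells $B_1,\dots,B_m$ of positive measure with the following property. Write $i\to j$ if $\inf\{g(u,v):u\in B_j,v\in B_i\}>0$. Then $i\to i$ for all $i$, and the directed graph defined by $\to$ is strongly connected.
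\end{itemize}

The multiclass network with connected traffic satisfies (A). Indeed, cut $\D$ into finitely many pieces of positive area and of diameter at most $(r'-r)/2$. Let a cell specify the class and the piece containing the receiver. If the classes of two cells intersect and the closures of their pieces meet, then $g\ge\ell(r')$ between these cells, in both directions.

\subsection{Mathematical definitions and notation}

For a signed measure $\phi$, a function $f$ and a kernel $a$, we write $\phi(f)=\int f\diff\phi$ and $a\phi(u)=\int a(u,v)\phi(\diff v)$. The measure with density $f$ with respect to $\phi$ is $f\phi$. The total mass of a positive measure is $|\phi|$.

The letter $\kappa$ denotes a large constant which may change from line to line. It may depend on the model, on $\lambda$ and on fixed exponents, but not on the configuration. The same holds for the constants in $O(\cdot)$ and $\asymp$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly over the initial configurations with $n$ users under consideration. We fix $\varepsilon=1/100$. Table~\ref{tab:notation} lists the main quantities defined below.

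\begin{table}[ht]
\centering
\begin{tabular}{|l||l|}\hline
Notation & Description\\ \hline\hline
$\tau$ & First hitting time of the empty configuration\\ \hline
$\rho$ & Load $\lambda/\lambda_c$\\ \hline
$\mu$ & Distribution of types in a large critical network\\ \hline
$a,\ b,\ c$ & Normalized interference kernel, noise and service speed\\ \hline
$w,\ q$ & Weight of a user and of a pair of users\\ \hline
$\ind$ & Index of the critical network\\ \hline
\end{tabular}
\caption{Table of notations}\label{tab:notation}
\end{table}

\section{Preliminary properties and definitions}\label{sec:prelim}

\subsection{Stochastic monotonicity}

We give each user an independent exponential \emph{clock} of mean one. The user leaves when the time integral of its departure rate reaches its clock. When we restart the process at a stopping time, the residual clocks are again independent and exponential. The next lemma is a pathwise form of the monotonicity used in~\cite{SB,PB}.

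\begin{lem}\label{lem:monotone}
Consider two systems $\Phi$ and $\Phi'$, with possibly different departure rates. Suppose that the initial users and the arrivals of $\Phi$ are among those of $\Phi'$, with the same clocks. Suppose also that, at each time $t\le t_*$ such that $\Phi_t\subseteq\Phi'_t$, each user of $\Phi_t$ has a rate at least as large in $\Phi$ as in $\Phi'$. Then $\Phi_t\subseteq\Phi'_t$ for all $t\le t_*$.
\end{lem}

\begin{proof}
At the first failure of the inclusion, a user would leave $\Phi'$ and stay in $\Phi$. But its integrated rate up to that time is at least as large in $\Phi$ as in $\Phi'$.
\end{proof}

Since $d(u,\Phi)$ is non-increasing in $\Phi$, the network is stochastically non-decreasing in $\lambda$ and in its initial condition.

\subsection{Irreducibility}

\begin{lem}\label{lem:rates}
The total jump rate is bounded by a constant $\bar R$. Moreover, for each $n$, we have $\inf_{|\Phi|\le n}\Proba_\Phi[\Phi_1=\emptyset]>0$.
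\end{lem}

\begin{proof}
Since $F(s)\asymp s$ for bounded $s$, we have $d(u,\Phi)\asymp1/(1+I(u,\Phi))$. By (A), a user of $B_i$ has $I(u,\Phi)\ge(\Phi(B_i)-1)/\kappa$. The total departure rate from each cell is therefore bounded. If $|\Phi|\le n$ and nobody arrives in $[0,1]$, all departure rates stay above $1/(\kappa n)$ in this interval, which gives the second claim.
\end{proof}

\subsection{Stability}

Let $\tau=\inf\{t\ge0:\Phi_t=\emptyset\}$.

\begin{definition}
The network is \emph{transient} if $N_t\to\infty$ almost surely from every configuration, and \emph{recurrent} if $\tau<\infty$ almost surely from every configuration. A recurrent network is \emph{stable}, or positive recurrent, if its excursions from $\emptyset$ have finite mean length. Otherwise it is \emph{null recurrent}.
\end{definition}

A recurrent network regenerates at each return to $\emptyset$, and its cycle length has a density. We use two standard facts on such processes~\cite[Chapter VI]{Asm}. In the stable case, $\Phi_t$ converges in total variation to a unique stationary law $\Pi_\lambda$, which is the normalized occupation measure of a cycle. In the null recurrent case, $\Proba[\Phi_t=\emptyset]\to0$, so that $N_t\to\infty$ in probability by Lemma~\ref{lem:rates}.

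We write $\Pi_\lambda(N^\alpha)$ for the moments of the stationary population. For $\alpha\ge0$, let
\[
U_\alpha(\Phi)=\E_\Phi\int_0^\tau N_t^\alpha\,\diff t .
\]

\begin{lem}\label{lem:criteria}
\begin{itemize}
\item[i)] If $\Proba_\Phi[\tau=\infty]>0$ whenever $|\Phi|$ is large, then the network is transient.
\item[ii)] If $U_\alpha$ is bounded on each set $\{|\Phi|\le n\}$, then the network is stable and $\Pi_\lambda(N^\alpha)<\infty$.
\item[iii)] If $U_\alpha(\Phi)=\infty$ whenever $|\Phi|$ is large, then the network is not stable, or $\alpha>0$ and $\Pi_\lambda(N^\alpha)=\infty$.
\end{itemize}
\end{lem}

\begin{proof}
For each $n$, an excursion begins with $n$ arrivals with positive probability. Claims ii) and iii) now follow from the description of $\Pi_\lambda$. In case i), there are almost surely finitely many excursions. By Lemma~\ref{lem:rates}, each set $\{|\Phi|\le n\}$ is then eventually left for good.
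\end{proof}

We check these conditions on a \emph{skeleton}. Attach to each non-empty $\Phi$ a stopping time $T\ge1$, bounded by a function of $|\Phi|$. Run the network up to $T\wedge\tau$, and repeat from the configuration reached. This gives times $0=t_0\le t_1\le\dots$ increasing to $\tau$, and a Markov chain $Y_j=\Phi_{t_j}$ absorbed at $\emptyset$. We call its kernel $\K$. By Lemma~\ref{lem:rates},
\begin{equation}\label{eq:visits}
\sup_\Phi\ \E_\Phi\sum_{j\ge0}\mathbf{1}\{1\le|Y_j|\le n\}<\infty\quad\text{for each }n.
\end{equation}
Suppose that a function $V\ge0$ grows at most polynomially in $|\Phi|$ and that, for some $n_0$,
\begin{equation}\label{eq:foster}
\K V(\Phi)\le V(\Phi)-\frac1\kappa\,\E_\Phi\int_0^{t_1}N_t^\alpha\,\diff t\quad\text{whenever }|\Phi|>n_0 .
\end{equation}
Summing along the skeleton and using~\eqref{eq:visits} gives $U_\alpha\le\kappa(V+1)$, so Lemma~\ref{lem:criteria} ii) applies.

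\subsection{The critical profile and the index}\label{ssec:index}

Let $\Lambda$ be the spectral radius of the following operator on bounded functions:
\[
\mathcal{T}f(u)=\frac{L(u)}{\sigma(u)}\int_S g(u,v)f(v)\,\nu(\diff v).
\]
By (A), the kernel of $\mathcal{T}^m$ lies between two positive constants. Birkhoff's theorem~\cite{Bir} states that such an operator has an eigenfunction $h\asymp1$, unique up to a factor. Since $\mathcal{T}h$ is another one, it is proportional to $h$. Since $h\asymp1$, the ratio is $\Lambda$. We normalize by $\nu(h)=1$ and set
\begin{equation}\label{eq:normal}
\mu=h\nu,\qquad c=\frac1{\Lambda h},\qquad a(u,v)=\frac{c(u)L(u)}{\sigma(u)}\,g(u,v),\qquad b=cL\Big(\frac{\No}{\sigma}+F_2\Big).
\end{equation}
Then $\mu$ is a probability and $a\mu=1$. With $\rho=\lambda\Lambda$, the arrival measure is $\lambda\nu=\rho c\mu$. Since $1/F(s)=1/s+F_2+O(s)$, we have, uniformly in $u\in\Phi$,
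\begin{equation}\label{eq:expansion}
d(u,\Phi)=\frac{c(u)}{J+b(u)+O(1/J)}\quad\text{as } J=a\Phi(u)-a(u,u)\to\infty .
\end{equation}

Next, define
\[
Gf(u)=\int_S c(z)f(z)a(z,u)\,\mu(\diff z)-c(u)f(u),
\]
and note that $\mu(Gf)=0$ for all $f$. Birkhoff's theorem also gives a positive eigenfunction of the transpose of $a$ with respect to $\mu$. Integrating shows that its eigenvalue is one. Dividing it by $c$, we get a function $w\asymp1$ with
\[
Gw=0,\qquad \mu(w)=1 .
\]
On functions of two variables, let $G_1$ and $G_2$ denote the action of $G$ on the first and on the second variable. Write $(wa)(u,v)=w(u)a(u,v)$, and set
\begin{align}
H(u,v)&=G_1(wa)(u,v)+G_1(wa)(v,u),\nonumber\\
q&=w\otimes w-\int_0^\infty e^{t(G_1+G_2)}H\,\diff t,\qquad k=q-wa .\label{eq:q}
\end{align}

\begin{lem}\label{lem:q}
The integral in~\eqref{eq:q} converges uniformly. The kernel $q$ is bounded and symmetric, $q\mu=w$, $k\mu=0$, and
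\begin{equation}\label{eq:lyap}
G_1k(u,v)+G_1k(v,u)=0\quad\text{for all }u,v\in S .
\end{equation}
Moreover, $q$ is the only solution of $(G_1+G_2)q=H$ in $L^2(\mu\otimes\mu)$ with integral one.
\end{lem}

\begin{proof}
The operator $f\mapsto G(wf)/w$ generates a Markov jump process with invariant law $w\mu$. Its jump rate is $c\asymp1$, and by (A) its $m$-step jump kernel is at least $\mu/\kappa$. It thus satisfies Doeblin's condition. Hence $\|e^{tG}f\|_\infty\le\kappa\|f\|_\infty$ for all $f$, and $\|e^{tG}f\|_\infty\le\kappa e^{-t/\kappa}\|f\|_\infty$ if $\mu(f)=0$.

The kernel $G_1(wa)$ has zero integral in its first variable because $\mu(Gf)=0$, and in its second variable because $a\mu=1$ and $Gw=0$. The same is then true of $H$ and of $e^{t(G_1+G_2)}H$. So the integral converges, $q\mu=w$ and $(G_1+G_2)q=H$. Since $q$ is symmetric, this last equation is~\eqref{eq:lyap}.

The difference of two $L^2$ solutions, divided by $w\otimes w$, is an invariant function for two independent copies of the jump process. This pair also satisfies Doeblin's condition, so the function is almost everywhere constant. The constant is zero if both solutions have integral one.
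\end{proof}

\begin{definition}
The \emph{index} of the network is
\begin{equation}\label{eq:index}
\ind=\frac{1}{\mu(cw^2)}\left(\mu(cwb)+\iint c(u)k(u,v)a(u,v)\,\mu(\diff u)\mu(\diff v)\right).
\end{equation}
\end{definition}

The noise enters only through $b$, so $\ind$ is an increasing affine function of $\No$. Let $k_\Delta(u)=k(u,u)$. Taking $v=u$ in~\eqref{eq:lyap} and integrating gives
\begin{equation}\label{eq:diag}
\mu(ck_\Delta)=\iint c(u)k(u,v)a(u,v)\,\mu(\diff u)\mu(\diff v).
\end{equation}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider the network of Section~\ref{ssec:general} under assumption (A). Let $\lambda_c=1/\Lambda$, and let $\ind$ be given by~\eqref{eq:index}.
\begin{itemize}
\item[i)] If $\lambda<\lambda_c$, the network is stable, and $\Pi_\lambda(N^\alpha)<\infty$ for all $\alpha>0$.
\item[ii)] If $\lambda>\lambda_c$, the network is transient.
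\item[iii)] If $\lambda=\lambda_c$, the network is
\[
\text{stable if }\ind<0,\qquad\text{null recurrent if }0\le\ind\le2,\qquad\text{transient if }\ind>2 .
\]
In the stable case, for $\alpha>0$, we have $\Pi_{\lambda_c}(N^\alpha)<\infty$ if and only if $\alpha<-\ind$.
\end{itemize}
\end{theorem}

The proof has three steps. We first show that the critical fluid model converges to a multiple of $\mu$. We then bound the network above and below by infinite-server queues whose means are rescaled fluid solutions, which gives i) and ii). At $\lambda_c$, the two bounds differ by little more than $\sqrt n$ users. This is precise enough to compute the drift of a sum over pairs of users, which gives iii).

\subsection{Fluid model}

The critical fluid model is the following equation for a finite measure $\phi_t$ on $S$:
\begin{equation}\label{eq:fluid}
\dot\phi_t=c\mu-\frac{c}{a\phi_t}\,\phi_t .
\end{equation}

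\begin{theorem}\label{thm:fluid}
For each $\beta_0>0$, there is a constant $\kappa_*$ with the following property. Let $\phi_0$ be a probability with $\phi_0(B_i)\ge\beta_0$ for all $i$. Then~\eqref{eq:fluid} has a solution on $[0,\infty)$ of the form
\[
\phi_t=\zeta_t+f_t\mu,\qquad \zeta_t=\exp\Big(-\int_0^t\frac{c}{a\phi_s}\diff s\Big)\phi_0,\qquad f_t\ge0 .
\]
There is a number $f_\infty$ such that $|\zeta_t|+\|f_t-f_\infty\|_\infty\le\kappa_*e^{-t/\kappa_*}$. The quantities $f_\infty$, $|\phi_t|$ and $a\phi_t(u)$ all lie in $[1/\kappa_*,\kappa_*]$.
\end{theorem}

The proof is given in Appendix A. The next lemma shows that the network quickly reaches such an initial condition. It fixes the value of $\beta_0$, and we call a non-empty $\Phi$ \emph{balanced} if $\Phi(B_i)\ge\beta_0|\Phi|$ for all $i$.

\begin{lem}\label{lem:spread}
There are $\beta_0,T_0>0$ such that, from any configuration with $n$ users, w.o.p.\ $n/2\le N_t\le2n$ for all $t\le T_0n$, and $\Phi_{T_0n}$ is balanced.
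\end{lem}

\begin{proof}
Fix $\beta>0$, suppose that $B_i$ holds at least $\beta n$ users at some time, and consider the next $\beta n/(4\bar R)$ units of time. W.o.p.\ they contain at most $\beta n/2$ jumps. On this event $B_i$ keeps at least $\beta n/2$ users, so the departure rates in any cell $B_j$ with $i\to j$ are at most $\kappa/(\beta n)$. Every user who arrives in $B_j$ during the interval with a clock larger than $\kappa/(4\bar R)$ is then present at its end. The number of such arrivals is Poisson, with mean proportional to $\beta n$. Hence w.o.p.\ each such $B_j$ ends with at least $\beta n/\kappa_1$ users, where $\kappa_1\ge1$ does not depend on $\beta$, $i$ or $j$.

Some cell initially holds at least $n/m$ users. Apply the above $m$ times, with $\beta=\kappa_1^{-l}/m$ for $l=0,\dots,m-1$. By (A), every cell then holds at least $\kappa_1^{-m}n/m$ users. The total duration is $T_0n$ with $T_0\le1/(4\bar R)$, so w.o.p.\ there are at most $n/2$ jumps in all.
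\end{proof}

\subsection{Comparison with infinite-server queues}

Let $\Phi_0$ be balanced with $n$ users, and let $\phi$ be the fluid solution starting from $\Phi_0/n$. Choose a slope $\gamma=O(1)$ and a horizon $t_*\le n^2$ such that $s_t=n+\gamma t$ satisfies $s_t\asymp n$ on $[0,t_*]$. Set
\[
\theta_t=\int_0^t\frac{\rho}{s_{t'}}\diff t',\qquad \pi_t=s_t\,\phi_{\theta_t},\qquad d^\gamma_t=\frac1{s_t}\Big(\frac{\rho c}{a\phi_{\theta_t}}-\gamma\Big),\qquad \Delta_t=\gamma-\frac{(\rho-1)c}{a\phi_{\theta_t}} .
\]
We only use slopes for which $d_t^\gamma\ge0$. Let $\Psi^\gamma$ have the same initial users, arrivals and clocks as $\Phi$, but the deterministic departure rates $d^\gamma_t(u)$. By~\eqref{eq:fluid},
\[
\dot\pi_t=\rho c\mu-d^\gamma_t\pi_t,\qquad\pi_0=\Phi_0,
\]
so $\pi_t$ is exactly the mean measure of $\Psi^\gamma_t$. The users of $\Psi^\gamma$ do not interact. Therefore $\Psi_t^\gamma$ is the union of two independent parts: an independent thinning of $\Phi_0$ with mean $s_t\zeta_{\theta_t}$, and a Poisson process with intensity $s_tf_{\theta_t}\mu$.

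\begin{lem}\label{lem:compare}
W.o.p.\ the following hold for all $t\le t_*$.
\begin{itemize}
\item[i)] $\big||\Psi_t^\gamma|-|\pi_t|\big|\le n^{1/2+\varepsilon}$.
\item[ii)] $\Phi_t\subseteq\Psi^\gamma_t$, provided that $\Delta\ge n^{-1/2+2\varepsilon}$ on $[0,t_*]\times S$.
\item[iii)] $\Psi^\gamma_t\subseteq\Phi_t$, provided that $\Delta\le-n^{-1/2+2\varepsilon}$ on $[0,t_*]\times S$.
\end{itemize}
\end{lem}

\begin{proof}
Fix an integer time $t$ and a type $u$. The variable $a\Psi^\gamma_t(u)$ is a sum of independent bounded variables and of a Poisson integral of a bounded function, with total variance $O(n)$. By Bernstein's inequality, it is within $\frac13n^{1/2+\varepsilon}$ of $a\pi_t(u)$, except with probability $2\exp(-n^{2\varepsilon}/\kappa)$. The same holds for the total mass. Take a union bound over the integer times and over the types of all users who enter before $t_*$. For the arrivals, this uses the Mecke formula and the fact that adding one user changes $a\Psi_t^\gamma$ by $O(1)$.

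In a unit interval, $\pi_t$ moves by $O(1)$ in total variation. The numbers of arrivals and of departures of $\Psi^\gamma$ in this interval are sums of independent Bernoulli and Poisson variables with total mean $O(1)$. W.o.p.\ they are at most $n^{\varepsilon}$ in every unit interval. So w.o.p.\ i) holds, and
\[
|a\Psi^\gamma_t(u)-a\pi_t(u)|\le n^{1/2+\varepsilon}\quad\text{for all }t\le t_*\text{ and }u\in\Psi^\gamma_t .
\]
Since $a\pi_t\asymp n$, equation~\eqref{eq:expansion} gives, for the same $t$ and $u$,
\[
s_t\big(d(u,\Psi^\gamma_t)-d^\gamma_t(u)\big)=\Delta_t(u)+O(n^{-1/2+\varepsilon}).
\]
In case ii), if $\Phi_t\subseteq\Psi^\gamma_t$ and $u\in\Phi_t$, we get $d(u,\Phi_t)\ge d(u,\Psi^\gamma_t)\ge d^\gamma_t(u)$. In case iii), if $\Psi^\gamma_t\subseteq\Phi_t$ and $u\in\Psi^\gamma_t$, both inequalities are reversed. Lemma~\ref{lem:monotone} concludes the proof.
\end{proof}

\subsection{Stability and instability for $\lambda\neq\lambda_c$}

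\begin{proof}[Proof of Theorem~\ref{thm:main} i) and ii)]
Start with $n$ users, $n$ large, and wait until time $T_0n$. If the conclusion of Lemma~\ref{lem:spread} fails, set $T=T_0n$. Otherwise, restart from the balanced configuration reached, which has $n'\in[n/2,2n]$ users. Let $\gamma_0=|1-\rho|\inf c/(2\kappa_*)$.

If $\rho<1$, take $\gamma=-\gamma_0$, so that $d^\gamma\ge0$ and $\Delta\ge\gamma_0$. Let $T$ be the total time elapsed when $s_t$ reaches $n'/(8\kappa_*)$. Then $T\le\kappa n$, and Lemma~\ref{lem:compare} gives $N_T\le n'/8+o(n)\le n/2$ w.o.p. In all cases, $\sup_{t\le T}N_t$ is at most $n$ plus a Poisson variable of mean $O(n)$. For $V(\Phi)=|\Phi|^{\alpha+1}$ and $n$ large, it follows that
\[
\K V\le\tfrac23V,\qquad \E_\Phi\int_0^{t_1}N_t^\alpha\,\diff t\le\kappa V .
\]
Taking $T=1$ for small $n$, we obtain~\eqref{eq:foster} for every $\alpha\ge0$. This proves i).

If $\rho>1$, take $\gamma=\gamma_0$, so that $d^\gamma\ge0$ and $\Delta\le-\gamma_0$. Let $T$ be the total time elapsed when $s_t$ reaches $8\kappa_*n'$. By Lemma~\ref{lem:compare}, w.o.p.\ $\tau>T$ and $N_T\ge2n$. Iterating gives $\Proba_\Phi[\tau<\infty]\le\sum_{j\ge0}\kappa/(2^jn)$, which is less than one for large $n$. Lemma~\ref{lem:criteria} i) gives ii).
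\end{proof}

\subsection{State space collapse and second-order drift}

From now on in this section, $\lambda=\lambda_c$.

\begin{definition}\label{def:regular}
Let $\Phi$ have $n\ge1$ users and let $\xi=\Phi-n\mu$. We say that $\Phi$ is \emph{regular} if the following bounds hold in absolute value:
\begin{itemize}
\item[-] $a\xi(u)$ and $k\xi(u)$ are at most $n^{3/5}$ for all $u\in\Phi$;
\item[-] the linear forms $\xi(w)$, $\xi(cwb)$, $\xi(cw^2)$ and $\xi(ck_\Delta)$ are at most $n^{3/5}$;
\item[-] the quadratic forms $\xi(q\xi)$ and $\mu((q\xi)^2)$ are at most $n^{6/5}$;
\item[-] the cubic form $\xi(c\cdot k\xi\cdot a\xi)$ is at most $n^{9/5}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:collapse}
From any configuration with $n$ users, w.o.p.\ $N_t\asymp n$ for all $t\le n^{1+2\varepsilon}$, and $\Phi_t$ is regular for all $t\in[n^{1+\varepsilon},n^{1+2\varepsilon}]$.
\end{theorem}

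The proof is given in Appendix B. Our test function is a sum over ordered pairs of distinct users, truncated from below:
\[
Q(\Phi)=\sum_{u\in\Phi}\ \sum_{v\in\Phi\setminus\{u\}}q(u,v),\qquad Z(\Phi)=\max\big\{Q(\Phi),\ \tfrac12|\Phi|^2,\ 3\big\}.
\]
Thus $Z\asymp1+|\Phi|^2$ for all configurations.

\begin{theorem}\label{thm:drift}
Let $\Phi$ be regular with $n$ users, $n$ large. Then $Z=n^2(1+O(n^{-2/5}))$. For every function $\psi$ of class $C^3$ on $[3,\infty)$,
\[
\Gen[\psi(Z)](\Phi)=2\mu(cw^2)\,\mathcal{B}\psi(Z)+O\Big(n^{-1/5}\sup_{Z/2\le z\le2Z}\big(|\psi'(z)|+z|\psi''(z)|+z^2|\psi'''(z)|\big)\Big),
\]
where $\mathcal{B}\psi(z)=\ind\,\psi'(z)+2z\psi''(z)$. The implied constant does not depend on $\psi$.
\end{theorem}

The proof is given in Appendix C. Note that $\mathcal{B}$ is the generator of a squared Bessel process of dimension $\ind$.

\subsection{The critical case}

\begin{proof}[Proof of Theorem~\ref{thm:main} iii)]
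We use the skeleton with $T=|\Phi|^{1+\varepsilon}$. Theorem~\ref{thm:drift} applies only to regular configurations, so we evaluate the test function one step ahead. For $\psi\ge0$ of polynomial growth, let $V_\psi=\K[\psi(Z)]$. By Dynkin's formula,
\begin{equation}\label{eq:dynkin}
\K V_\psi(\Phi)-V_\psi(\Phi)=\E_\Phi\int_{t_1}^{t_2}\Gen[\psi(Z)](\Phi_t)\,\diff t .
\end{equation}
Let $n=|\Phi|$ be large. On the event of Theorem~\ref{thm:collapse}, we have $t_1=n^{1+\varepsilon}$ and $t_2-t_1\asymp n^{1+\varepsilon}$, and every configuration in the integral is regular with $N_t\asymp n$. The jump rate is bounded, and the moments of $t_2$ and $\sup_{t\le t_2}N_t$ grow polynomially in $n$. By the Cauchy--Schwarz inequality, the complementary event therefore contributes $O(n^{-A})$ to~\eqref{eq:dynkin}, for every $A$. This estimate depends on $\psi$ only through its polynomial bound. In the same way, $V_\psi(\Phi)\asymp\psi(n^2)$ for large $n$, for each of the four functions $\psi$ below. In each case, $n_0$ denotes a large constant and $j_0=\inf\{j:|Y_j|\le n_0\}$.

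\medskip
\noindent\emph{Transience for $\ind>2$.} Take $\psi(z)=z^{-\beta}$ with $0<\beta<\ind/2-1$. Then
\[
\mathcal{B}\psi(z)=-\beta(\ind-2-2\beta)z^{-\beta-1}<0 .
\]
Theorem~\ref{thm:drift} and~\eqref{eq:dynkin} give $\K V_\psi\le V_\psi$ for $n>n_0$. The function $V_\psi$ is bounded below by a positive constant on $\{|\Phi|\le n_0\}$, and tends to zero as $n\to\infty$. Optional stopping gives $\Proba_\Phi[j_0<\infty]\le\kappa V_\psi(\Phi)<1$ for large $n$. Since $j_0=\infty$ implies $\tau=\infty$, Lemma~\ref{lem:criteria} i) applies.

\medskip
\noindent\emph{Recurrence for $\ind\le2$.} Take $\psi(z)=\ln\ln z$. Then
\[
\mathcal{B}\psi(z)=\frac{\ind-2}{z\ln z}-\frac{2}{z\ln^2z}\le-\frac{2}{z\ln^2z},
\]
which dominates the error in Theorem~\ref{thm:drift}. So $V_\psi(Y_{j\wedge j_0})$ is a non-negative supermartingale, and is almost surely bounded. Since $V_\psi\to\infty$ with $n$, the sequence $|Y_j|$ is bounded on $\{j_0=\infty\}$. By~\eqref{eq:visits}, this event has probability zero. From any configuration, the skeleton is thus in $\{|\Phi|\le n_0\}$ at infinitely many steps. By~\eqref{eq:visits} again, it reaches $\emptyset$.

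\medskip
\noindent\emph{Finiteness of $U_\alpha$ for $0\le\alpha<-\ind$.} Take $\psi(z)=z^\beta$ with $\beta=1+\alpha/2$. Then $\mathcal{B}\psi(z)=\beta(\ind+\alpha)z^{\alpha/2}$, so $\K V_\psi-V_\psi\le-n^{\alpha+1+\varepsilon}/\kappa$ for $n>n_0$. By Theorem~\ref{thm:collapse}, for every $\alpha\ge0$ and large $n$,
\begin{equation}\label{eq:cost}
\E_\Phi\int_0^{t_1}N_t^\alpha\,\diff t\asymp n^{\alpha+1+\varepsilon}.
\end{equation}
Hence~\eqref{eq:foster} holds. The network is stable and $\Pi_{\lambda_c}(N^\alpha)<\infty$.

\medskip
\noindent\emph{Divergence of $U_\alpha$ for $\alpha\ge\max\{0,-\ind\}$.} Take $\psi(z)=z^\beta-z^{\beta-1/20}$ with $\beta=1+\alpha/2$. Then
\[
\mathcal{B}\psi(z)=\beta(\ind+\alpha)z^{\alpha/2}-\big(\beta-\tfrac1{20}\big)\big(\ind+\alpha-\tfrac1{10}\big)z^{\alpha/2-1/20}.
\]
For large $z$, this is at least $z^{\alpha/2-1/20}/\kappa$, whether $\ind+\alpha$ is positive or zero. The error in Theorem~\ref{thm:drift} is $O(n^{\alpha-1/5})$. So $\Gen[\psi(Z)]\ge n^{\alpha-1/10}/\kappa$ on large regular configurations.

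Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $R\ge1$, set $\psi_R(z)=\psi(z)\chi(z/R^2)$. For $i\le3$ we have $|\psi_R^{(i)}(z)|\le\kappa z^{\beta-i}$, uniformly in $R$. On large regular configurations, $\Gen[\psi_R(Z)]$ is therefore at least $-\kappa n^\alpha$, and it equals $\Gen[\psi(Z)]$ if $n\le R/2$. By~\eqref{eq:dynkin}, with $n_0$ and $\kappa$ independent of $R$,
\[
\K V_{\psi_R}-V_{\psi_R}\ge-\kappa\,n^{\alpha+1+\varepsilon}\,\mathbf{1}\{n\ge R/\kappa\}\quad\text{for }n>n_0 .
\]
Suppose that $U_\alpha(\Phi)<\infty$. Then $j_0<\infty$ almost surely, and $\E_\Phi\sum_{j<j_0}|Y_j|^{\alpha+1+\varepsilon}<\infty$ by~\eqref{eq:cost}. Since $V_{\psi_R}$ is bounded and $V_{\psi_R}\le V_\psi$, optional stopping gives
\[
V_{\psi_R}(\Phi)\le\sup_{|\Phi'|\le n_0}V_\psi(\Phi')+\kappa\,\E_\Phi\sum_{j<j_0}|Y_j|^{\alpha+1+\varepsilon}\,\mathbf{1}\{|Y_j|\ge R/\kappa\}.
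\]
Letting $R\to\infty$, we get $V_\psi(\Phi)\le\sup_{|\Phi'|\le n_0}V_\psi(\Phi')$. This is false when $|\Phi|$ is large. Hence $U_\alpha(\Phi)=\infty$ for all large $\Phi$.

By Lemma~\ref{lem:criteria} iii) with $\alpha=0$, the network is not stable if $\ind\ge0$. If $\ind<0$, the same lemma shows that the moments of order $\alpha\ge-\ind$ are infinite. This completes the proof.
\end{proof}

The index also describes the approach to $\lambda_c$ from below.

\begin{cor}\label{cor:delay}
Under (A), for $\alpha>0$, we have $\sup_{\lambda<\lambda_c}\Pi_\lambda(N^\alpha)<\infty$ if and only if $\alpha<-\ind$. In particular, the stationary mean delay stays bounded as $\lambda\uparrow\lambda_c$ if and only if $\ind<-1$, and it is then finite at $\lambda_c$.
\end{cor}

\begin{proof}
Start from $\emptyset$. By Lemma~\ref{lem:monotone}, $N_t$ is stochastically non-decreasing in $t$ and in $\lambda$. For fixed $t$, its law is continuous in $\lambda$ for the total variation distance. Exchanging two suprema shows that $\sup_{\lambda<\lambda_c}\Pi_\lambda(N^\alpha)$ equals $\sup_t\E N_t^\alpha$ at $\lambda=\lambda_c$. This is $\Pi_{\lambda_c}(N^\alpha)$ if the critical network is stable. Otherwise it is infinite, because $N_t\to\infty$ in probability. The statement on delays follows from Little's law.
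\end{proof}

\section{Closed forms}\label{sec:closed}

\subsection{The critical arrival rate without symmetry}

\begin{theorem}\label{thm:multiclass}
Consider the multiclass network of Section~\ref{ssec:setup} on the torus, with arbitrary $(p_C)$ and $(L_C)$. Let $\Lambda(\mathbf{W})$ be the largest eigenvalue of the $K\times K$ matrix
\[
W_{ij}=\sum_{C\ni i,j}\frac{p_CL_C}{|C|},\qquad\text{and let}\qquad\lambda_c=\frac{\ell(r)}{\lD\,\Lambda(\mathbf{W})}.
\]
The network is stable for $\lambda<\lambda_c$ and transient for $\lambda>\lambda_c$. This value is at most the one in~\eqref{eq:PB}, with equality if and only if $\sum_{C\ni i}p_CL_C$ is the same for all bands $i$.
\end{theorem}

\begin{proof}
Suppose first that the traffic is connected. Then $\mathbf{W}$ is irreducible on the set of bands in use. Let $\mathbf{e}$ be its Perron vector there, and let $h_C=\frac{L_C}{|C|}\sum_{i\in C}e_i$. We have
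\[
\sum_U|C\cap U|\,p_Uh_U=\sum_{i\in C}(\mathbf{W}\mathbf{e})_i=\Lambda(\mathbf{W})\sum_{i\in C}e_i .
\]
So $h$ is a positive eigenfunction of $\mathcal{T}$, with eigenvalue $\lD\Lambda(\mathbf{W})/\ell(r)$, and Theorem~\ref{thm:main} applies. In general, the network consists of independent connected networks, one for each non-zero block of $\mathbf{W}$. It is stable if all of them are stable, and transient if one of them is transient.

Finally, the entries of the symmetric matrix $\mathbf{W}$ sum to $\mathfrak{L}$. The Rayleigh quotient of the constant vector gives $\Lambda(\mathbf{W})\ge\mathfrak{L}/K$. Equality holds exactly when the row sums $\sum_{C\ni i}p_CL_C$ are equal.
\end{proof}

\subsection{The index of a symmetric network}

Let $\omega$ range over the lattice of frequencies of the torus, and define
\[
\hat\ell_\omega=\frac1{\lD}\int_\D\ell(\|x\|)\cos(\omega\cdot x)\,\diff x,\qquad J_\omega=\frac1{2\pi}\int_0^{2\pi}\cos(r\|\omega\|\cos\theta)\,\diff\theta .
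\]
Let $M_j=\sum_Cp_C|C|^j$. Let $\eta=\frac{K-M_1}{(K-1)M_1}$ if $K\ge2$, and $\eta=0$ if $K=1$.

\begin{theorem}\label{thm:closed}
Consider the multiclass network on the torus. Suppose that the traffic is symmetric and connected, and that $L_C=L$ for all $C$. Then
\begin{multline}\label{eq:closed}
\ind=\frac{K|\D|\,\big(\No+F_2M_1\ell(r)\big)}{M_2\,\lD}\\
-\sum_\omega\hat\ell_\omega^{\,2}\,(1-J_\omega^2)\left(\frac1{2-\hat\ell_\omega J_\omega}+\frac{KM_1-M_2}{M_2}\cdot\frac{\eta}{2-\eta\hat\ell_\omega J_\omega}\right).
\end{multline}
\end{theorem}

\begin{proof}
Here $h$ is constant, $\mu=\nu/|\D|$, and $c=K|\D|\ell(r)/(\lD M_1L)$. The constant $c$ cancels from the equation for $q$ and from~\eqref{eq:index}, so we divide $G$ and $H$ by it. For $u=(x,y,C)$ and $v=(x',y',U)$, we have, with convergence in $L^2$,
\[
a(u,v)=\frac{K|C\cap U|}{M_1|C|}\sum_\omega\hat\ell_\omega e^{\ii\omega\cdot(x-y')},\qquad w=\frac{|C|}{M_1},\qquad b=\frac{K|\D|\,(\No+F_2|C|\ell(r))}{\lD M_1|C|}.
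\]
The ratio $\mu(wb)/\mu(w^2)$ is the first term of~\eqref{eq:closed}.

On functions of the class, the integral part of $G$ acts by $Pf(C)=\sum_Up_Uf(U)\frac{K|C\cap U|}{M_1|U|}$. If $f(U)=\sum_{j\in U}e_j$, then $P$ replaces $\mathbf{e}$ by $\frac{K}{M_1L}\mathbf{W}\mathbf{e}$. This matrix is invariant under permutations of the bands, has row sums one, and has trace $K/M_1$. Its eigenvalue is thus $\eta_0=1$ on constant vectors, and $\eta_1=\eta$ on vectors with zero sum. It follows that the symmetric kernels
\[
E_0(C,U)=\frac{|C||U|}{M_1^2},\qquad E_1(C,U)=\frac{K|C\cap U|-|C||U|}{M_1^2}
\]
satisfy $PE_i=\eta_iE_i$ in each variable.

For each pair $(\omega,i)$, write $\beta=\eta_i\hat\ell_\omega$ and $J=J_\omega$, and define
\[
X=E_i\,e^{\ii\omega\cdot(x-y')},\qquad X'=E_i\,e^{\ii\omega\cdot(y-x')},\qquad Y=E_i\,e^{\ii\omega\cdot(y-y')}.
\]
Averaging over the direction of a link produces a factor $J$, which gives
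\begin{gather*}
G_1X=\beta Y-X,\qquad G_2X=(\beta J-1)X,\\
G_1X'=(\beta J-1)X',\qquad G_2X'=\beta Y-X',\qquad G_1Y=G_2Y=(\beta J-1)Y .
\end{gather*}
We have $wa=\sum_{\omega,i}\hat\ell_\omega X$, and so $H=\sum_{\omega,i}\hat\ell_\omega(2\beta Y-X-X')$. The relations above also give
\[
(G_1+G_2)(X+X'-\beta Y)=(2-\beta J)(2\beta Y-X-X').
\]
We claim that
\[
q=\sum_{\omega,i}\frac{\hat\ell_\omega\,(X+X'-\beta Y)}{2-\beta J},\qquad\text{hence}\qquad k=\sum_{\omega,i}\frac{\hat\ell_\omega\,\big((\beta J-1)X+X'-\beta Y\big)}{2-\beta J}.
\]
Indeed, terms with different $\omega$ are orthogonal and $\sum\hat\ell_\omega^{\,2}<\infty$, so the first series converges in $L^2$. Its term $(0,0)$ is $w\otimes w$, and the other terms have integral zero. The claim follows from the uniqueness in Lemma~\ref{lem:q}.

Let $D_i=\sum_Cp_CE_i(C,C)$, so that $D_0=M_2/M_1^2=\mu(w^2)$ and $D_1=(KM_1-M_2)/M_1^2$. The integrals of $aX$, $aY$ and $aX'$ against $\mu\otimes\mu$ are $\beta D_i$, $\beta JD_i$ and $\beta J^2D_i$. Therefore
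\[
\iint ka\,\diff\mu\,\diff\mu=-\sum_{\omega,i}\frac{\eta_iD_i\,\hat\ell_\omega^{\,2}\,(1-J_\omega^2)}{2-\eta_i\hat\ell_\omega J_\omega}.
\]
Dividing by $D_0$ gives the second term of~\eqref{eq:closed}.
\end{proof}

\begin{cor}\label{cor:regimes}
In the setting of Theorem~\ref{thm:closed}, take $F(s)=s$.
\begin{itemize}
\item[i)] If $r=0$, the critical network is null recurrent for $\No\le2M_2\lD/(K|\D|)$, and transient otherwise.
\item[ii)] If $r>0$ and $\ell(\|\cdot\|)$ is not almost everywhere constant on $\D$, there are $0<\mathcal{N}_-<\mathcal{N}_+$ such that the critical network is stable for $\No<\mathcal{N}_-$, null recurrent for $\mathcal{N}_-\le\No\le\mathcal{N}_+$, and transient for $\No>\mathcal{N}_+$.
\item[iii)] If $r>0$, $\ell$ has compact support and $\No$ is small enough, then $\ind\to-\infty$ as $|\D|\to\infty$. On a large torus, the mean delay is then bounded over $0<\lambda\le\lambda_c$.
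\end{itemize}
\end{cor}

\begin{proof}
If $r=0$, then $J_\omega=1$ and the sum in~\eqref{eq:closed} vanishes. If $r>0$, then $|J_\omega|<1$ for $\omega\ne0$, so the sum is positive in case ii). For iii), view $\ell$ as a radial function and let $\ell_r$ be its convolution with the uniform law on the circle of radius $r$. The factor in parentheses in the sum is at least $1/3$, so Parseval's identity gives
\[
\ind\le|\D|\left(\frac{K\No}{M_2\lD}-\frac{\|\ell\|_2^2-\|\ell_r\|_2^2}{3\lD^2}\right).
\]
On a large torus, $\lD$ and the positive number $\|\ell\|_2^2-\|\ell_r\|_2^2$ do not depend on $\D$. Delays are non-decreasing in $\lambda$ by Lemma~\ref{lem:monotone}, and Corollary~\ref{cor:delay} concludes the proof.
\end{proof}

\subsection{The uplink cell}

The model of~\cite{AAB} corresponds to $g(u,v)=\sigma(v)$ and a constant $L$, and (A) holds with a single cell. Normalize $\nu$ to a probability. Then $c\mu$ is proportional to $\nu$, $a(u,v)=\nu(1/\sigma)\sigma(v)$ and $w=1$. Hence $H=0$ and $q=1$. By~\eqref{eq:diag},
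\[
\ind=1+\nu(1/\sigma)\big(\No-(1-F_2)\nu(\sigma)\big).
\]
If the received power $\sigma$ is not almost everywhere constant, then $\nu(1/\sigma)\nu(\sigma)>1$. With the linearized rate and small noise, such a cell is therefore stable at its critical arrival rate.

\section{Discussion and extensions}\label{sec:discussion}

\subsection{Interpretation of the results}

Theorem~\ref{thm:multiclass} shows what symmetry does in~\eqref{eq:PB}. That formula holds precisely when all bands carry the same load. For a given value of $\mathfrak{L}$, any imbalance strictly lowers the critical arrival rate.

The two terms of~\eqref{eq:closed} can be read informally as follows. With $n$ users, the noise and the concavity of Shannon's formula reduce the total departure rate by an amount of order $1/n$. On the other hand, the interference has relative fluctuations of order $n^{-1/2}$, and the rate is a convex function of the interference. This gives a gain of order $1/n$. When $r=0$, the gain is exactly cancelled by the fact that receivers are numerous where transmitters are. When $r>0$, part of it remains, and it can exceed the loss.

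\subsection{Possible extensions}

Our proofs need exponential file sizes, although mixtures of exponentials with means in a compact subset of $(0,\infty)$ can be included in the type. We do not know the index for other file size distributions. Theorem~\ref{thm:drift} also suggests that the critical population has a Bessel process of dimension $\ind$ as its diffusive limit, which we have not proved. Finally, our constants depend on the domain, so Corollary~\ref{cor:regimes} iii) gives no information on the network in the whole plane.

\begin{thebibliography}{99}

\bibitem{SB} A. Sankararaman and F. Baccelli, ``Spatial birth--death wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.

\bibitem{PB} P. Popineau and F. Baccelli, ``On multiclass spatial birth-and-death processes with wireless-type interactions,'' arXiv:2205.15799, 2022.

\bibitem{SS} S. Shneer and A. Stolyar, ``Stability conditions for a decentralised medium access algorithm: single- and multi-hop networks,'' arXiv:1810.08711, 2018.

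\bibitem{PS} P. Popineau and S. Shneer, ``An instability condition for queuing systems with state-dependent departure rates,'' arXiv:2304.08853, 2023.

\bibitem{AAB} A. AlAmmouri, J. G. Andrews and F. Baccelli, ``Stability and metastability of traffic dynamics in uplink random access networks,'' arXiv:1906.04683, 2019.

\bibitem{BFF} F. Baccelli, K. Feng and S. Foss, ``Poisson hail on a wireless ground,'' \emph{IEEE Trans. Inf. Theory}, vol.~72, no.~6, 2026.

\bibitem{SBF} A. Sankararaman, F. Baccelli and S. Foss, ``Interference queueing networks on grids,'' \emph{Ann. Appl. Probab.}, vol.~29, no.~5, 2019.

\bibitem{Lam} J. Lamperti, ``Criteria for the recurrence or transience of stochastic process. I,'' \emph{J. Math. Anal. Appl.}, vol.~1, 1960; and ``Criteria for stochastic processes II: passage-time moments,'' ibid., vol.~7, 1963.

\bibitem{MPW} M. Menshikov, S. Popov and A. Wade, \emph{Non-homogeneous Random Walks}. Cambridge University Press, 2016.

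\bibitem{Ker} G. Kersting, ``On recurrence and transience of multivariate near-critical stochastic processes,'' arXiv:1605.04064, 2016.

\bibitem{Pop} S. Popov, ``Recurrence and transience of open Jackson networks with balanced nodes,'' arXiv:2609.31183, 2026.

\bibitem{Bra} M. Bramson, ``State space collapse with application to heavy traffic limits for multiclass queueing networks,'' \emph{Queueing Systems}, vol.~30, 1998.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, ``State-dependent criteria for convergence of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~4, 1994.

\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{Bir} G. Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol.~85, 1957.

\end{thebibliography}

\section{Appendix}

\section*{A: Proof of Theorem~\ref{thm:fluid}}

Let $c_-=\inf c$ and $c_+=\sup c$. The right-hand side of~\eqref{eq:fluid} is locally Lipschitz for the total variation norm on the open set $\{\phi:\inf a\phi>0\}$. By (A), this set contains $\phi_0$, so there is a unique maximal solution. Variation of constants gives $\phi_t=\zeta_t+f_t\mu$, where $f_t\ge0$ is defined everywhere on $S$ by $f_0=0$ and
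\begin{equation}\label{eq:f}
\dot f_t=c\Big(1-\frac{f_t}{a\phi_t}\Big)=\frac{c}{a\phi_t}\big(\mathcal{A}f_t-f_t+a\zeta_t\big).
\end{equation}
Here $\mathcal{A}f=a(f\mu)$ is a Markov operator, and $\mathcal{A}^mf\ge\mu(f)/\kappa$ for $f\ge0$ by (A). Let $P_{t,s}$ be the propagator of the Markov generators $\frac{c}{a\phi_t}(\mathcal{A}-\mathrm{Id})$. It is a Markov operator, and
\begin{equation}\label{eq:duhamel}
f_t=P_{t,s}f_s+\int_s^tP_{t,s'}\Big[\frac{c\cdot a\zeta_{s'}}{a\phi_{s'}}\Big]\diff s' .
\end{equation}

\medskip
\noindent\emph{Lower bound.} On $B_i$ we have $a\phi_t\ge\phi_t(B_i)/\kappa$, so $\frac{\diff}{\diff t}\phi_t(B_i)\ge-\kappa$. There is thus a constant $T_1>0$ such that $\phi_t(B_i)\ge\beta_0/2$ for all $i$ and $t\le T_1$. On $[0,T_1]$ we get $a\phi_t\ge1/\kappa$, and then $f_{T_1}\ge1/\kappa$ by~\eqref{eq:f}. By~\eqref{eq:duhamel}, $\inf f_t$ is non-decreasing. Since $a\phi_t\ge\inf f_t$, we have $a\phi_t\ge1/\kappa$ at all times. The mass grows at most linearly, so the solution is global.

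\medskip
\noindent\emph{Upper bound.} Let $\bar f_t=\sup f_t$, $z_t=\|a\|_\infty|\zeta_t|$ and $y_t=\bar f_t+z_t$, so that $a\phi_t\le y_t$. By~\eqref{eq:f}, as $\delta\downarrow0$, uniformly on $S$,
\[
f_{t+\delta}\le f_t+\delta c\,(1-f_t/y_t)+o(\delta)\le\bar f_t+\delta c_+z_t/y_t+o(\delta).
\]
The second inequality holds because $f\mapsto f+\delta c(1-f/y_t)$ is increasing for small $\delta$. On the other hand, $\dot z_t\le-c_-z_t/y_t$. So the continuous function $\bar f_t+(c_+/c_-)z_t$ has a non-positive upper right derivative, and is non-increasing. Hence $y_t\le\kappa$, and $z_t\le\kappa e^{-t/\kappa}$. We have shown that $a\phi_t\asymp1$. Since $\inf a\phi_t/\|a\|_\infty\le|\phi_t|\le|\zeta_t|+\bar f_t$, we also have $|\phi_t|\asymp1$.

\medskip
\noindent\emph{Convergence.} The jump rates $c/a\phi_t$ lie between two positive constants. Keeping only the term with $m$ jumps in the expansion of the propagator gives
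\[
P_{s+1,s}f\ge\mathcal{A}^mf/\kappa\quad\text{for }f\ge0 .
\]
Thus $P_{s+1,s}$ dominates a fixed multiple of $\mu$, and contracts $\operatorname{osc}f=\sup f-\inf f$ by a fixed factor. By~\eqref{eq:duhamel} and the decay of $z_t$, we get $\operatorname{osc}f_t\le\kappa e^{-t/\kappa}$. Then~\eqref{eq:f} gives $\|\dot f_t\|_\infty\le\kappa e^{-t/\kappa}$. So $f_t$ converges exponentially fast to a constant $f_\infty\asymp1$. All constants depend on $\phi_0$ only through $\beta_0$. \qed

\section*{B: Proof of Theorem~\ref{thm:collapse}}

We first show that an independent sample stays regular after an arbitrary small deletion.

\begin{lem}\label{lem:iid}
Let $X_1,\dots,X_M$ be independent with law $\mu$. Except with probability $O(M^{-A})$ for every $A$, all configurations obtained by deleting at most $M^{0.55}$ of these points are regular.
\end{lem}

\begin{proof}
Let $\xi_i=\delta_{X_i}-\mu$ and $\Xi=\sum_i\xi_i$. If $R$ is the set of deleted indices, then $n=M-|R|\sim M$ and $\xi=\Xi-\sum_{i\in R}\xi_i$. In this proof, w.o.p.\ refers to $M$.

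By Hoeffding's inequality given $X_i$, w.o.p.\ $|a\Xi(X_i)|$ and $|k\Xi(X_i)|$ are at most $M^{0.55}$ for all $i$. The deletion changes them by $O(|R|)$. This gives the first condition of Definition~\ref{def:regular}.

Each of the other conditions concerns $\int f\,\diff\xi^{\otimes j}$, for a fixed bounded $f$ and some $j\le3$. Fix $l\le j$ and indices $i_1,\dots,i_l$. Let $Y$ be the integral of $f$ against a tensor product of $\xi_{i_1},\dots,\xi_{i_l}$ and $j-l$ copies of $\Xi$, in any order. For an integer $p\ge1$, expand $\E Y^{2p}$ as a sum over $2p(j-l)$ indices. Each term is bounded. It vanishes if one summation index differs from all the others and from $i_1,\dots,i_l$. There remain $O(M^{p(j-l)})$ terms.

By Markov's inequality with $p$ large and a union bound, w.o.p.\ $|Y|\le\kappa M^{0.55(j-l)}$ for all $l<j$ and all choices of indices. For $l=j$, this bound always holds. Expanding $\xi^{\otimes j}$, we obtain, for all admissible $R$ at once,
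\[
\Big|\int f\,\diff\xi^{\otimes j}\Big|\le\kappa\sum_{l=0}^j|R|^lM^{0.55(j-l)}\le\kappa M^{0.55j}.
\]
This is less than $n^{3j/5}$ for large $M$.
\end{proof}

We now prove the theorem. By Lemma~\ref{lem:spread}, we may restart at time $T_0n$ from a balanced configuration with $n'\in[n/2,2n]$ users. Apply Lemma~\ref{lem:compare} with $t_*=2n^{1+2\varepsilon}$ and $\gamma=\pm(n')^{-1/2+2\varepsilon}$. Since $\rho=1$, we have $\Delta=\gamma$, and $d^\gamma\ge0$ for large $n$. For both slopes, $s_t=n'+O(n^{1/2+4\varepsilon})$ on $[0,t_*]$. Call the two systems $\Psi^\pm$. With time counted from the restart, w.o.p.
\[
\Psi_t^-\subseteq\Phi_t\subseteq\Psi_t^+\quad\text{and}\quad|\Psi^\pm_t|\asymp n\quad\text{for all }t\le t_* .
\]
This proves that $N_t\asymp n$.

Fix $t\in[n^{1+\varepsilon}/2,t_*]$. For both slopes, $\theta_t\ge n^\varepsilon/\kappa$. By Theorem~\ref{thm:fluid}, w.o.p.\ no initial user is left in $\Psi_t^\pm$. The Poisson parts of these two systems have densities $f_\infty n'+O(n^{1/2+4\varepsilon})$ with respect to $\mu$, with the same $f_\infty$. By adding independent points to the Poisson part of $\Psi_t^+$, we get a Poisson process $\Psi$ of intensity $(f_\infty n'+\kappa n^{1/2+4\varepsilon})\mu$. W.o.p.\ $|\Psi|\asymp n$, $\Phi_t\subseteq\Psi$, and
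\[
|\Psi|-N_t\le|\Psi|-|\Psi_t^-|\le\kappa n^{0.54}\le|\Psi|^{0.55}.
\]
Given $|\Psi|$, the points of $\Psi$ are independent with law $\mu$. By Lemma~\ref{lem:iid}, $\Phi_t$ is regular w.o.p., uniformly in $t$.

Return to the original time. By a union bound, w.o.p.\ $\Phi_t$ is regular at all integer times in $[n^{1+\varepsilon},n^{1+2\varepsilon}+1]$. Consider the first time in $[n^{1+\varepsilon},n^{1+2\varepsilon}]$, if any, at which the configuration is not regular. With conditional probability at least $e^{-\bar R}$, there is no jump before the next integer time. The probability that such a time exists is thus at most $e^{\bar R}$ times the probability of a failure at an integer time. \qed

\section*{C: Proof of Theorem~\ref{thm:drift}}

Let $\Phi=n\mu+\xi$ be regular. For $u\in\Phi$, write $d(u)=d(u,\Phi)$ and
\[
J(u)=a\Phi(u)-a(u,u)=n+a\xi(u)+O(1).
\]
By~\eqref{eq:expansion},
\begin{equation}\label{eq:d}
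d(u)=c(u)\Big(\frac1n-\frac{a\xi(u)}{n^2}\Big)+O(n^{-9/5}),\qquad c(u)-d(u)J(u)=\frac{c(u)b(u)}n+O(n^{-7/5}).
\end{equation}

\medskip
\noindent\emph{Value and jumps of $Q$.} Since $q\mu=w$ and $\mu(w)=1$,
\[
Q=n^2+2n\,\xi(w)+\xi(q\xi)+O(n)=n^2\big(1+O(n^{-2/5})\big).
\]
The arrival of $u$ increases $Q$ by $2q\Phi(u)$. The departure of $u$ decreases it by $2(q\Phi(u)-q(u,u))$. These jumps are $O(n)$. For large $n$, we therefore have $Z=Q$ at $\Phi$ and after any single jump.

\medskip
\noindent\emph{Drift of $Q$.} The arrival measure is $c\mu$, so
\[
\tfrac12\Gen Q=\mu(c\cdot q\Phi)-\sum_{u\in\Phi}d(u)\big(q\Phi(u)-q(u,u)\big).
\]
Substitute $q=wa+k$. The equation $Gw=0$ gives $\mu(cw\cdot a\Phi)=\Phi(cw)$, and $k\mu=0$ gives $k\Phi=k\xi$. Hence
\begin{equation}\label{eq:three}
\tfrac12\Gen Q=\sum_{u\in\Phi}w(u)\big(c(u)-d(u)J(u)\big)+\sum_{u\in\Phi}d(u)k_\Delta(u)+\Big[\mu(c\cdot k\xi)-\sum_{u\in\Phi}d(u)\,k\xi(u)\Big].
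\end{equation}
By~\eqref{eq:d} and regularity, the first sum is $\mu(cwb)+O(n^{-2/5})$ and the second is $\mu(ck_\Delta)+O(n^{-2/5})$. For the last one, \eqref{eq:d} and $\Phi=n\mu+\xi$ give
\begin{align*}
\sum_{u\in\Phi}d(u)\,k\xi(u)&=\frac1n\Phi(c\cdot k\xi)-\frac1{n^2}\Phi(c\cdot k\xi\cdot a\xi)+O(n^{-1/5})\\
&=\mu(c\cdot k\xi)+\frac1n\Big(\xi(c\cdot k\xi)-\mu(c\cdot k\xi\cdot a\xi)\Big)-\frac1{n^2}\xi(c\cdot k\xi\cdot a\xi)+O(n^{-1/5}).
\end{align*}
The cubic term is $O(n^{-1/5})$ by regularity. The quadratic term vanishes by the choice of $q$: the definition of $G$ gives
\[
\xi(c\cdot k\xi)-\mu(c\cdot k\xi\cdot a\xi)=-\iint G_1k(u,v)\,\xi(\diff u)\xi(\diff v),
\]
and $G_1k$ is antisymmetric by~\eqref{eq:lyap}. So the bracket in~\eqref{eq:three} is $O(n^{-1/5})$. With~\eqref{eq:index} and~\eqref{eq:diag}, we obtain
\begin{equation}\label{eq:LQ}
\Gen Q=2\mu(cw^2)\,\ind+O(n^{-1/5}).
\end{equation}

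\medskip
\noindent\emph{Variance of $Q$.} Let $\Gamma$ be the integral of the squared jump of $Q$ against the jump rates. We have $q\Phi=nw+q\xi$, and $q\xi(u)=w(u)\,a\xi(u)+k\xi(u)=O(n^{3/5})$ for $u\in\Phi$. Therefore
\[
\Gamma=4\mu\big(c\,(nw+q\xi)^2\big)+4\sum_{u\in\Phi}d(u)\big(nw(u)+O(n^{3/5})\big)^2 .
\]
Each of the two terms equals $4n^2\mu(cw^2)(1+O(n^{-2/5}))$. For the first, use the bound on $\mu((q\xi)^2)$ and the Cauchy--Schwarz inequality. For the second, use~\eqref{eq:d} and the bound on $\xi(cw^2)$. Thus
\begin{equation}\label{eq:GQ}
\Gamma=8\mu(cw^2)\,Z\,\big(1+O(n^{-2/5})\big).
\end{equation}

\medskip
\noindent\emph{Conclusion.} The total jump rate is bounded and the jumps of $Z$ are $O(n)$. Taylor's formula gives
\[
\Gen[\psi(Z)]=\psi'(Z)\,\Gen Q+\tfrac12\psi''(Z)\,\Gamma+O\Big(n^3\sup_{Z/2\le z\le2Z}|\psi'''(z)|\Big).
\]
Inserting~\eqref{eq:LQ} and~\eqref{eq:GQ} and using $Z\asymp n^2$ proves the theorem. \qed

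\end{document}
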